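# A Short Proof of Support Recovery for Robust Classification with Feature Selection

Claude

*Autonomous unpublished manuscript*

**Abstract:** When the covariates of a penalized regression are estimated from the same responses, feature selection is difficult to analyze. Liu and Huang (2026) proved that $L_1$-penalized logistic regression on fitted log-likelihood ratios recovers the set of informative features. We give a short proof of their theorem. The residuals of the fit that uses only informative features sum to zero and are independent of the noise features. One integration by parts then reduces the problem to the variance of a weighted sum of Bernoulli variables. The proof uses no convergence rate for any estimator, no Hessian, and no Fisher information. It removes the eigenvalue condition from the original theorem and allows a wider range of penalties.

*Key words and phrases:* integration by parts, LASSO, likelihood ratio, primal-dual witness, support recovery.

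## 1. Introduction

A sparse classifier is easier to trust when the features it retains are provably the informative ones. Liu and Huang (2026) provide this guarantee for their classifier S-RoLLR, which fits a two-piece $t$ density to each feature in each class and uses the fitted log-likelihood ratios as covariates in an $L_1$-penalized logistic regression. Their main result, Theorem 4, gives exact support recovery under a penalty of order $n^{-1/2}$. A proof must overcome two obstacles: (i) every covariate depends on all the class labels; and (ii) the penalty is no larger than ordinary sampling error. Earlier work on such two-step methods follows two lines.

The first line concerns prediction with estimated density ratios. Fan et al. (2016) combine kernel estimates of marginal log-density ratios with penalized logistic regression, and Terner et al. (2025) use spline estimates in ordinary logistic regression. The theory of Fan et al. (2016) bounds the excess risk and avoids the first obstacle by splitting the sample.

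The second line uses a preliminary fit to shrink irrelevant covariates before selection. Examples are the nonnegative garrote (Breiman, 1995), the adaptive LASSO (Zou, 2006), and the univariate-guided LASSO (Chatterjee et al., 2025). The last is closest to S-RoLLR, but its support recovery theorem concerns linear models with sub-Gaussian data and penalties of larger order than $n^{-1/2}$. Liu and Huang (2026) exploit a similar effect, observing that a transformed noise feature compares two estimates of one density. They show that the gradient of the loss at the true coefficients is $O_p(n^{-1/2})$ for signal features and $O_p(n^{-1})$ for noise features. They then use an eigenvalue condition on the Fisher information, $\sqrt n$-consistency of the penalized estimator, and the Karush–Kuhn–Tucker conditions. We know of no other proof. Our comparison rests on the account in their Section 3.3, as we have not seen their Supplementary Materials.

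In this paper, we show that consistency without rates is enough. We evaluate the gradient at the fit restricted to the signal features and condition on the data that determine this fit. This is the primal-dual witness method of Wainwright (2009), used for logistic regression by Ravikumar et al. (2010). We then integrate by parts in the feature value, which separates the estimated parameters from the sampling fluctuation. That step adapts the classical $L_1$ bound for an empirical distribution function in terms of $\int\{F(1-F)\}^{1/2}$ (see Bobkov and Ledoux, 2019). Our contribution is the observation that these two devices together replace the entire rate analysis.

Section 2 defines the classifier, Section 3 states the results, Section 4 records some extensions, and Section 5 concludes. Appendices A–C contain the complete proof.

## 2. Methodology

### 2.1 The feature distribution

Let $\{(\mathbf X_i,Y_i)\}_{i=1}^n$ be independent copies of $(\mathbf X,Y)\in\mathbb R^p\times\{0,1\}$, where $p$ is fixed and $0<P(Y=1)<1$. Write $[p]=\{1,\dots,p\}$. The letter $C$ denotes a finite constant that does not depend on $n$ and may change between occurrences.

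The two-piece scale (TPSC) family (Fernández and Steel, 1998) is indexed by $\Psi=(\tau,w,\sigma,\delta)\in\Omega=\mathbb R\times(0,1)\times(0,\infty)^2$. With $u=x-\tau$, density (2.1) of Liu and Huang (2026) can be written as

$$
f(x\mid\Psi)=\frac{2c_\delta\sqrt{w(1-w)}}{\sigma}\Big(1+\frac{u^2}{v}\Big)^{-(\delta+1)/2},\qquad
v=\begin{cases}\delta\sigma^2w/(1-w),&u<0,\\ \delta\sigma^2(1-w)/w,&u\ge0,\end{cases}\tag{2.1}
$$

where $c_\delta=\Gamma((\delta+1)/2)/\{\sqrt{\pi\delta}\,\Gamma(\delta/2)\}$. Let $\ell(x,\Psi)=\log f(x\mid\Psi)$. Two properties follow directly from (2.1).

- **(P1)** The family is identifiable. Indeed, $\tau$ is the unique mode, $w$ is the mass to its left, $\delta+1$ is the exponent of tail decay, and the height at the mode then determines $\sigma$.
- **(P2)** The function $\ell$ is continuous in $\Psi$, and $|\ell(x,\Psi)|\le C\log(2+|x|)$ on any compact subset of $\Omega$. A TPSC variable $Z$ satisfies $P(|Z|>t)=O(t^{-\delta})$, so $\log(2+|Z|)$ has a finite second moment.

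### 2.2 Transformed features and the classifier

For $j\in[p]$ and $k\in\{0,1\}$, the maximum likelihood estimator $\hat\Psi_{jk}$ is a measurable function of $\{(X_{ij},Y_i)\}_{i=1}^n$ that maximizes $\sum_i\mathbb 1(Y_i=k)\ell(X_{ij},\Psi)$ over a compact set $\mathcal K\subset\Omega$. Nothing below changes if $\mathcal K$ depends on $(j,k)$. The $j$-th transformed feature is

$$
\hat T_j(x)=\ell(x,\hat\Psi_{j1})-\ell(x,\hat\Psi_{j0}).
$$

Let $\rho(y,\eta)=\log(1+e^\eta)-y\eta$. For $\boldsymbol\theta=(\beta_0,\boldsymbol\beta)\in\mathbb R^{p+1}$ and $\lambda_n>0$, define

$$
Q_n(\boldsymbol\theta)=\frac1n\sum_{i=1}^n\rho\Big(Y_i,\ \beta_0+\sum_{j=1}^p\beta_j\hat T_j(X_{ij})\Big),\qquad
L_n(\boldsymbol\theta)=Q_n(\boldsymbol\theta)+\lambda_n\|\boldsymbol\beta\|_1.
$$

The S-RoLLR estimator $\hat{\boldsymbol\theta}$ is any minimizer of $L_n$ over $\Theta=\{\boldsymbol\theta:\|\boldsymbol\theta\|_1\le M\}$. Both steps use the same sample.

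## 3. Theoretical Properties

Let $\mathcal I=\{j\in[p]:X_j\not\perp Y\}$ be the signal set and $\mathcal I_N=[p]\setminus\mathcal I$ the noise set. Put $s=|\mathcal I|$ and $\mathcal S=\{0\}\cup\mathcal I$. Following Liu and Huang (2026), the target $\boldsymbol\theta^\circ$ has entries $\beta_0^\circ=\log\{P(Y=1)/P(Y=0)\}$ and $\beta_j^\circ=\mathbb 1(j\in\mathcal I)$.

### 3.1 Consistency under correct model specification

We use the first three conditions of Liu and Huang (2026).

- **(A1)** For every $j$ and $k$, the density of $X_j$ given $Y=k$ is $f(\cdot\mid\Psi_{jk}^*)$, where $\Psi_{jk}^*$ is an interior point of $\mathcal K$.
- **(A2)** The features are conditionally independent given $Y$.
- **(A3)** The radius of $\Theta$ satisfies $M>|\beta_0^\circ|+s$.

Let $\tilde{\boldsymbol\theta}$ minimize $L_n$ over $\Theta_{\mathcal I}=\{\boldsymbol\theta\in\Theta:\beta_j=0\text{ for all }j\in\mathcal I_N\}$. We call it the restricted fit.

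**Lemma 1.** *Under Conditions (A1)–(A3), $\hat\Psi_{jk}\to\Psi_{jk}^*$ in probability for all $j$ and $k$. If $\lambda_n\to0$, then both $\hat{\boldsymbol\theta}_{\mathcal S}$ and $\tilde{\boldsymbol\theta}_{\mathcal S}$ converge in probability to $\boldsymbol\theta^\circ_{\mathcal S}$, uniformly over the choice of minimizers.*

The proof, in Appendix A, is the standard consistency argument going back to Wald (1949). Since $\beta_j^\circ=1$ on $\mathcal I$, Lemma 1 already excludes false negatives.

### 3.2 Variable selection analysis

False positives are excluded by the following finite-sample inequality, proved in Appendix B.

**Lemma 2.** *Let $Z_1,\dots,Z_n$ be independent with a common TPSC distribution function $F$. Let $(r_1,\dots,r_n)$ be a random vector independent of $(Z_1,\dots,Z_n)$, with $|r_i|\le1$ and $\sum_ir_i=0$. Then there is a random variable $W_n\ge0$ with $E(W_n)\le Cn^{-1/2}$ such that*

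$$
\Big|\frac1n\sum_{i=1}^nr_i\{\ell(Z_i,\Psi_1)-\ell(Z_i,\Psi_0)\}\Big|\le\|\Psi_1-\Psi_0\|\,W_n\quad\text{for all }\Psi_0,\Psi_1\in\mathcal K.\tag{3.1}
$$

*The constant $C$ depends only on $F$ and $\mathcal K$.*

Lemma 2 deals with both obstacles from Section 1. First, (3.1) holds for all parameter pairs at once, so we may insert estimators computed from the same data. Second, the two estimators for a noise feature have the same limit, so the right-hand side becomes $o_p(n^{-1/2})$ however slowly they converge. Taking the $r_i$ to be the residuals of the restricted fit gives the main result, proved in Appendix C.

**Theorem 1.** *Suppose that Conditions (A1)–(A3) hold, $\lambda_n\to0$, and $\liminf_n\sqrt n\,\lambda_n>0$. Then*

$$
\lim_{n\to\infty}P(\hat\beta_j=0\text{ for all }j\in\mathcal I_N)=1,\qquad
\lim_{n\to\infty}P(\hat\beta_j>0\text{ for all }j\in\mathcal I)=1.
$$

Theorem 4 of Liu and Huang (2026) follows by taking $\lambda_n\asymp n^{-1/2}$. Their additional Condition (A8), a lower bound on the eigenvalues of the signal block of the Fisher information, is not needed.

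## 4. Extensions

The following observations are by-products and play no part in the proof of Theorem 1.

### 4.1 Classification risk

Lemma 1 also yields Theorem 1 of Liu and Huang (2026), which says that the risk tends to the Bayes risk when $\lambda_n\to0$. For a new observation $\mathbf X$, let $\hat\eta=\hat\beta_0+\sum_j\hat\beta_j\hat T_j(X_j)$, and let $\eta^*$ be the true log-odds, given in (A.1) below. For $j\in\mathcal I_N$, we have $|\hat\beta_j|\le M$ and $\hat T_j(X_j)\to0$ in probability. Hence Lemma 1 gives $\hat\eta\to\eta^*$ in probability. The rule $\mathbb 1(\hat\eta>0)$ incurs excess risk only where it differs from the Bayes rule and $\eta^*\ne0$. Its excess risk is therefore at most $P(|\hat\eta-\eta^*|\ge|\eta^*|>0)$, which tends to zero.

### 4.2 The constraint and the penalty

Theorem 1 remains true if $L_n$ is minimized over all of $\mathbb R^{p+1}$. With probability tending to one, (C.3) below shows that $\tilde{\boldsymbol\theta}$ is an unconstrained minimizer. Together with Lemma 1, it also shows that no minimizer lies on the boundary of $\Theta$. The set of unconstrained minimizers is convex, so it then lies inside $\Theta$.

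The lower bound on $\lambda_n$ is used only in (C.2). Any rate for the first step therefore permits a smaller penalty. For example, if $\hat\Psi_{j1}-\hat\Psi_{j0}=O_p(n^{-1/2})$ for all $j\in\mathcal I_N$, the same proof gives support recovery whenever $\lambda_n\to0$ and $n\lambda_n\to\infty$.

## 5. Discussion

Support recovery for S-RoLLR follows from consistency and one inequality. The unpenalized intercept makes the restricted residuals sum to zero, conditional independence makes them independent of the noise features, and Lemma 2 turns these two facts into a bound on the gradient.

Like the original theorem, our result concerns a fixed number of features and a correctly specified model. We have not revisited the risk bound under misspecification in Theorem 2 of Liu and Huang (2026). Extending our argument to rapidly growing $p$ would call for tail bounds on $W_n$ and a version of Lemma 1 that is uniform over the features.

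## Appendix A. Proof of Lemma 1

We use the uniform law of large numbers (Newey and McFadden, 1994, Lemma 2.4). Let $U_1,U_2,\dots$ be independent and identically distributed. Let $m(U_1,\gamma)$ be measurable for each $\gamma$ and continuous in $\gamma$ on a compact Euclidean set, with $E\sup_\gamma|m(U_1,\gamma)|<\infty$. Then $E\,m(U_1,\gamma)$ is continuous, and $n^{-1}\sum_im(U_i,\gamma)$ converges to it uniformly in probability.

We also use an elementary fact. Suppose that $H_n\to H$ uniformly in probability on a compact set, with $H$ continuous and nonrandom. Every minimizer $\gamma_n$ of $H_n$ satisfies $H(\gamma_n)-\min H\le2\sup|H_n-H|$. By compactness, the distance from $\gamma_n$ to the set of minimizers of $H$ tends to zero in probability, uniformly over the choice of $\gamma_n$.

*The feature distributions.* By (P2), the uniform law applies to $-\mathbb 1(Y=k)\ell(X_j,\Psi)$. Up to an additive constant, its mean is

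$$
P(Y=k)\,D_{\rm KL}\{f(\cdot\mid\Psi_{jk}^*)\,\|\,f(\cdot\mid\Psi)\},
$$

where $D_{\rm KL}$ is the Kullback–Leibler divergence. By (P1), the only minimizer is $\Psi_{jk}^*$. Hence $\hat\Psi_{jk}\to\Psi_{jk}^*$ in probability.

*The regression coefficients.* Put $T_j^*(x)=\ell(x,\Psi_{j1}^*)-\ell(x,\Psi_{j0}^*)$. For $j\in\mathcal I_N$, (P1) gives $\Psi_{j1}^*=\Psi_{j0}^*$, so $T_j^*\equiv0$. For $j\in\mathcal I$, the function $T_j^*$ is not almost everywhere constant, since proportional densities are equal. By (A2) and Bayes' formula, the true log-odds are

$$
\eta^*=\beta_0^\circ+\sum_{j\in\mathcal I}T_j^*(X_j).\tag{A.1}
$$

Since $|\rho(y,\eta)|\le\log2+|\eta|$, (P2) allows us to apply the uniform law to

$$
\rho\Big(Y,\ \beta_0+\sum_{j=1}^p\beta_j\{\ell(X_j,\Psi_{j1})-\ell(X_j,\Psi_{j0})\}\Big),
$$

jointly in $(\boldsymbol\theta,(\Psi_{jk}))\in\Theta\times\mathcal K^{2p}$. Its mean is uniformly continuous on this compact set. As $\hat\Psi_{jk}\to\Psi_{jk}^*$ and $\lambda_n\to0$, it follows that $L_n$ converges in probability, uniformly on $\Theta$, to

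$$
Q(\boldsymbol\theta)=E\,\rho(Y,\eta_{\boldsymbol\theta}),\qquad \eta_{\boldsymbol\theta}=\beta_0+\sum_{j\in\mathcal I}\beta_jT_j^*(X_j).
$$

By (A.1), $Q(\boldsymbol\theta)-Q(\boldsymbol\theta^\circ)$ is the expected Kullback–Leibler divergence between the Bernoulli laws with log-odds $\eta^*$ and $\eta_{\boldsymbol\theta}$. It is nonnegative and vanishes exactly when $\eta_{\boldsymbol\theta}=\eta^*$ almost surely. In that case, (A2) gives

$$
0=\operatorname{Var}(\eta_{\boldsymbol\theta}-\eta^*\mid Y=0)=\sum_{j\in\mathcal I}(\beta_j-1)^2\operatorname{Var}\{T_j^*(X_j)\mid Y=0\}.
$$

Each variance on the right is finite and positive. Thus $\beta_j=1$ for $j\in\mathcal I$, and then $\beta_0=\beta_0^\circ$. By (A3), both $\Theta$ and $\Theta_{\mathcal I}$ contain $\boldsymbol\theta^\circ$. Every minimizer of $Q$ on either set therefore has $\boldsymbol\theta_{\mathcal S}=\boldsymbol\theta_{\mathcal S}^\circ$, and the elementary fact above completes the proof. ∎

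## Appendix B. Proof of Lemma 2

Fix $\Psi_0,\Psi_1\in\mathcal K$ and let $h(x)=\ell(x,\Psi_1)-\ell(x,\Psi_0)$. By (2.1),

$$
\partial_x\ell(x,\Psi)=-(\delta+1)\frac{u}{v+u^2}.
$$

Both branches vanish at $u=0$, so this expression is continuous in $(x,\Psi)$. Enclose $\mathcal K$ in a compact box $B\subset\Omega$. On $B$, each branch of $v$ is smooth and bounded away from zero, and $\tau$ is bounded. Hence $(v+u^2)^{-1/2}\le C/(1+|x|)$.

The function $u/(v+u^2)$ and its partial derivatives in $u$ and $v$ are bounded in absolute value by $(v+u^2)^{-1/2}$, $(v+u^2)^{-1}$, and $(v+u^2)^{-3/2}$, respectively. Thus $\|\nabla_\Psi\partial_x\ell\|\le C/(1+|x|)$ in $B$ on each side of the hyperplane $\tau=x$. Integrating along the segment from $\Psi_0$ to $\Psi_1$, split at this hyperplane if necessary, gives

$$
|h'(x)|\le\frac{C_0\|\Psi_1-\Psi_0\|}{1+|x|},\tag{B.1}
$$

where $C_0$ depends only on $\mathcal K$.

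Let $S_n(t)=n^{-1}\sum_ir_i\mathbb 1(Z_i>t)$ and $a=\min_iZ_i$. Multiply the identity $h(Z_i)=h(a)+\int_a^\infty h'(t)\mathbb 1(Z_i>t)\,dt$ by $r_i/n$ and sum over $i$. The term $h(a)$ cancels because $\sum_ir_i=0$, leaving

$$
\frac1n\sum_{i=1}^nr_ih(Z_i)=\int_a^\infty h'(t)S_n(t)\,dt.
$$

By (B.1), inequality (3.1) holds with $W_n=C_0\int_{\mathbb R}|S_n(t)|(1+|t|)^{-1}dt$, which does not involve $\Psi_0$ or $\Psi_1$.

Given $(r_1,\dots,r_n)$, the variable $S_n(t)$ has mean $\{1-F(t)\}n^{-1}\sum_ir_i=0$ and variance at most $F(t)\{1-F(t)\}/n$. Tonelli's theorem and the Cauchy–Schwarz inequality give

$$
E(W_n)\le\frac{C_0}{\sqrt n}\int_{\mathbb R}\frac{\sqrt{F(t)\{1-F(t)\}}}{1+|t|}\,dt.
$$

The integral is finite because the tails of $F$ decay polynomially, by (P2). ∎

## Appendix C. Proof of Theorem 1

The assertion about $\mathcal I$ follows from Lemma 1. It remains to treat $\mathcal I_N$.

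Let $\mathcal G$ be the $\sigma$-field generated by the labels and the signal features in the sample. On the compact set $\Theta_{\mathcal I}$, the function $L_n$ is continuous and $\mathcal G$-measurable. Such a function has a $\mathcal G$-measurable minimizer (Jennrich, 1969, Lemma 2), which we take as $\tilde{\boldsymbol\theta}$. By Lemma 1 and (A3), the event

$$
A_n=\{\|\tilde{\boldsymbol\theta}\|_1<M\text{ and }\tilde\beta_j>0\text{ for all }j\in\mathcal I\}\in\mathcal G
$$

has probability tending to one. Let $\tilde\pi_i\in(0,1)$ be the fitted probability of class 1 for subject $i$ under $\tilde{\boldsymbol\theta}$, and set

$$
r_i=\mathbb 1(A_n)(\tilde\pi_i-Y_i),\qquad G_0=\frac1n\sum_{i=1}^nr_i,\qquad G_j=\frac1n\sum_{i=1}^nr_i\hat T_j(X_{ij}),\quad j\in[p].
$$

On $A_n$, the vector $\mathbf G=(G_0,\dots,G_p)^\top$ equals $\nabla Q_n(\tilde{\boldsymbol\theta})$. Moreover, on $A_n$ the minimizer $\tilde{\boldsymbol\theta}$ lies in the relative interior of $\Theta_{\mathcal I}$, and the restricted objective is differentiable there. Therefore, on $A_n$,

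$$
G_0=0,\qquad G_j=-\lambda_n\quad\text{for }j\in\mathcal I.\tag{C.1}
$$

In particular, the $r_i$ are $\mathcal G$-measurable, are bounded by one in absolute value, and sum to zero both on and off $A_n$.

Fix $j\in\mathcal I_N$. By (A2), the law of $X_j$ given $(Y,\mathbf X_{\mathcal I})$ equals its law given $Y$, which does not depend on $Y$. Hence $X_{1j},\dots,X_{nj}$ form a TPSC sample independent of $\mathcal G$. Since $\Psi_{j1}^*=\Psi_{j0}^*$, Lemmas 1 and 2 and Markov's inequality give

$$
|G_j|\le\|\hat\Psi_{j1}-\hat\Psi_{j0}\|\,W_n=o_p(1)\,O_p(n^{-1/2})=o_p(\lambda_n).\tag{C.2}
$$

As $p$ is fixed, the event $A_n\cap\{|G_j|<\lambda_n\text{ for all }j\in\mathcal I_N\}$ has probability tending to one.

On this event, (C.1) gives $\mathbf G^\top\tilde{\boldsymbol\theta}=-\lambda_n\|\tilde{\boldsymbol\beta}\|_1$, and convexity gives $Q_n(\boldsymbol\theta)\ge Q_n(\tilde{\boldsymbol\theta})+\mathbf G^\top(\boldsymbol\theta-\tilde{\boldsymbol\theta})$. Thus, for every $\boldsymbol\theta\in\mathbb R^{p+1}$,

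$$
L_n(\boldsymbol\theta)-L_n(\tilde{\boldsymbol\theta})\ \ge\ \sum_{j=1}^p(G_j\beta_j+\lambda_n|\beta_j|)\ \ge\ \sum_{j\in\mathcal I_N}(\lambda_n-|G_j|)\,|\beta_j|.\tag{C.3}
$$

At $\boldsymbol\theta=\hat{\boldsymbol\theta}$, the left-hand side is at most zero, while every factor $\lambda_n-|G_j|$ on the right is positive. Hence $\hat\beta_j=0$ for all $j\in\mathcal I_N$. ∎
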